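# Quantized Averaging and Affine-Coupled Optimization over Arbitrary Digraphs with Finite Memory and One-Bit Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether agents with a fixed amount of memory can solve averaging and resource allocation problems over a directed network of unknown size. For averaging, this was known to be possible when links are bidirectional. We prove that it is possible on every strongly connected digraph. Our protocol is deterministic and anonymous, sends one bit per link and round, and uses no information about the size or diameter of the network. The memory of a node depends only on its degree and the quantization level. After polynomially many rounds, every node holds the exact floor and ceiling of the average and all links are idle. Combined with the proximal Jacobian ADMM, the protocol solves convex affine-coupled problems, with cost error and constraint violation per node proportional to the quantization level. For a single discrete resource it returns an exact optimum.

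## 1. Introduction

In distributed resource allocation, agents with private costs must meet a shared affine constraint. Quantization is meant to let simple devices do this over narrow links. Ideally, the same device would work in a network of any size, without being told anything about that network.

Du et al. (2026) recently combined the proximal Jacobian ADMM (PJ-ADMM) of Deng et al. (2017) with a quantized averaging protocol for digraphs. Their method needs no coordinator and reaches a Lagrangian gap proportional to the quantization level. However, its nodes must know the number $N$ of agents and the diameter, and they store integers whose range grows with $N$. The running-time guarantee of the randomized inner protocol (Rikos et al., 2022) is exponential in the diameter. We show that none of these features is necessary.

**Existing Literature.** The closest results fall into three groups.

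- **Bidirectional networks.** Quantized averaging was introduced by Kashyap et al. (2007). Hendrickx et al. (2011) solved it with deterministic anonymous automata whose size is independent of $N$. Their nodes transfer units through requests and acknowledgments. Population protocols (Angluin et al., 2006) likewise update both ends of an interaction.
- **Digraphs with growing memory.** The surplus method of Cai and Ishii (2011) uses a threshold that grows with $N$, and mass summation (Rikos and Hadjicostis, 2020) accumulates up to $N$ values at one node. Lee et al. (2019) and Makridis et al. (2026) use messages of fixed length but keep real-valued states. The general theory of anonymous digraphs (Boldi and Vigna, 2001) does not bound memory.
- **Digraphs of finite automata with a leader.** Afek and Gafni (1994) and Even et al. (1997) traverse and organize unidirectional networks with finite memory. These finite-memory constructions start from one distinguished node.

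To our knowledge, no finite-memory averaging protocol was known for general digraphs without a leader. The obstacle is that a node with a full buffer cannot tell its in-neighbors to stop, so mass is lost. Recovering requires a consistent global restart, which is normally organized with an unbounded epoch counter or a known diameter.

**Main Contributions.** Theorem 1 gives a deterministic finite-memory protocol for quantized averaging on every strongly connected digraph, with polynomial running time. Theorem 2 and Corollary 1 carry this over to resource allocation. Theorem 2 also bounds the constraint violation, which Du et al. (2026) left open for their method.

The proof has two ingredients.

1. A set of tokens moving in lockstep replaces the leader. Whenever the tokens collide or disagree, their number is at least halved.
2. The network builds its own clock from chains of frequency dividers. If the clock is too fast for the computation to finish, the failure exposes a longer chain, which becomes a slower clock.

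Shrinking a set by moving it along a word is familiar from synchronizing automata (Eppstein, 1990). Doubling a size estimate and simulating synchronous steps (Awerbuch, 1985) are also standard. The new point is that the estimate can be maintained and doubled although no node can store it and no node is distinguished.

## 2. Notation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|S|$ for the size of a set. A superscript $[k]$ is an iteration index. All constants in $O(\cdot)$ are absolute.

**Graph Theory.** The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes. Let $\deg_i$ be the larger of the in-degree and out-degree of node $i$.

We work on an auxiliary digraph $\mathcal H$ in which each vertex $v$ has exactly two outgoing edges, with heads $\sigma_0(v)$ and $\sigma_1(v)$. Node $i$ simulates $\deg_i$ vertices of $\mathcal H$, and $\sigma_0$ permutes them cyclically. The $j$th incoming link of $i$ enters its $j$th vertex. The $\sigma_1$-edge of that vertex is the $j$th outgoing link of $i$ if there is one, and a loop otherwise. The first vertex of each node is called *primary* and holds the node's data.

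The vertex set $W$ of $\mathcal H$ has size $n\le2|\mathcal E|$, and in-degrees are at most three. If $\mathcal G$ is strongly connected, so is $\mathcal H$. For nonempty $Y,T\subseteq W$, let $\operatorname{dist}(Y,T)$ be the length of a shortest path from $Y$ to $T$, and let $\operatorname{ecc}(Y)=\max_v\operatorname{dist}(Y,\{v\})$. Since out-degrees equal two,

$$\operatorname{ecc}(Y)\le k-1\quad\Longrightarrow\quad n<2^k|Y|. \tag{1}$$

**Quantization.** For a level $\Delta$ with $1/\Delta\in\mathbb N$, let $q_\Delta(a)=\lfloor a/\Delta\rfloor$, taken entrywise.

## 3. Problem Formulation and Finite-State Protocols

### 3.1 Resource Allocation Optimization

Node $i$ holds a cost $f_i$, a set $X_i\subset\mathbb R^{n_i}$, a matrix $A_i\in\mathbb R^{m\times n_i}$ and a share $b_i\in\mathbb R^m$ of the resources. The problem is

$$\min_{x_i\in X_i}\ F(x):=\frac1N\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad r(x):=\frac1N\sum_{i=1}^N(A_ix_i-b_i)=0. \tag{2}$$

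Its coordination step is *quantized averaging*. Given integers $c_i\in\{0,\dots,K\}$ with mean $\bar c$, every node must obtain $\lfloor\bar c\rfloor$ and $\lceil\bar c\rceil$.

### 3.2 Finite-State Protocols

A *finite-state protocol* assigns a deterministic finite automaton to each node. The automaton depends only on the node's in-degree, its out-degree, its own data, and common parameters such as $K$ or $\Delta$. In each round it sends one bit on each outgoing link, reads one bit on each incoming link, and updates its state. Its output is a function of its state. Nodes have no identifiers and no bound on $N$ or on the diameter. This is the model of Hendrickx et al. (2011) with one-way links.

The protocol *settles in $T$ rounds* if, after round $T$, no output changes and every link is idle, that is, carries zeros.

## 4. Distributed Proximal Jacobian ADMM with Finite Memory

We use the following assumptions.

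**Assumption 1.** The digraph $\mathcal G$ is fixed and strongly connected. Rounds are synchronous and all nodes start together. Each node numbers its incoming and outgoing links in an arbitrary fixed way.

**Assumption 2.** Each $X_i$ is a nonempty closed convex subset of the unit ball, and $f_i$ is convex and 1-Lipschitz on it. Moreover, $\|A_i\|\le1$ and $\|b_i\|\le1$, and a known $\nu$ bounds $m$ and all $n_i$. The Lagrangian $F(x)+\lambda^\top r(x)$ has a saddle point $(x^*,\lambda^*)$ with $\|\lambda^*\|\le1$.

As in Du et al. (2026), a node can address its outgoing links separately. Assumption 2 is used only in Theorem 2. Other known bounds reduce to the unit bounds by scaling.

### 4.1 Algorithm Development

The method has three layers. Algorithm 1 reduces (2) to averaging. Algorithm 2 computes averages with the help of a global emptiness test. Algorithm 3 removes the need for that test.

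**Outer layer.** Put $\eta=2\sqrt\nu\,\Delta$ and $J=\lfloor1/\eta\rfloor$. We use PJ-ADMM with penalty $\rho=1/N$, unit dual step factor and proximal matrices $I-\rho A_i^\top A_i$. With this choice, $N$ cancels from the updates.

> **Algorithm 1. Finite-state PJ-ADMM**
>
> **Initialization.** Fix $x_i^{[0]}\in X_i$ and $\lambda^{[0]}=0$. Compute $\hat x_i^{[0]}$ and $d^{[0]}$ from $x_i^{[0]}$ as in Step 2.
>
> **Iteration.** For $k=0,\dots,J-1$:
> 1. $x_i^{[k+1]}=\arg\min_{x\in X_i}\ f_i(x)+(\lambda^{[k]}+d^{[k]})^\top A_ix+\frac12\|x-\hat x_i^{[k]}\|^2$.
> 2. Set $\hat x_i^{[k+1]}=\Delta q_\Delta(x_i^{[k+1]})$. Compute $d^{[k+1]}=\Delta\big\lfloor\frac1N\sum_jq_\Delta(A_jx_j^{[k+1]}-b_j)\big\rfloor$ by $m$ calls to Algorithm 2, with entries shifted by $2/\Delta$ and $K=4/\Delta$.
> 3. $\lambda^{[k+1]}=\lambda^{[k]}+d^{[k+1]}$.
>
> **Output.** The projection $\tilde x_i$ of $\frac1J\sum_{k=1}^J\hat x_i^{[k]}$ onto $X_i$.

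The real vector $x_i^{[k+1]}$ is never stored. It only defines a transition between quantized states.

**Middle layer.** A *set program* has one global finite control and a finite local state at each vertex of $\mathcal H$. An *instruction* has two parts.

1. Each vertex updates its local state using the control state, its own data, and a constant number of bits exposed by its in-neighbors.
2. A flag in the new local states defines a *tested set* $Y$, and the control makes a transition according to whether $Y$ is empty.

With $O(1)$ instructions, a set program can form Boolean combinations of sets, the image $\sigma_a(Y)$, and the collision set

$$C_a(Y)=\{v:\ \sigma_a(u)=v\text{ for at least two }u\in Y\}.$$

Common numerical variables, such as $\lambda^{[k]}$, are replicated at the primary vertices, and the control branches on them through tests. Thus the control has constant size.

Our programs maintain a nonempty set $Z\subseteq W$, called the *cursor*. It starts as $W$ and is retained between calls.

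> **Algorithm 2. Averaging with a cursor**
>
> 1. Set $y_v=c_v$ at the primary vertices, $\mathrm{hi}=K$ and $\mathrm{lo}=0$.
> 2. Lower $\mathrm{hi}$ until $\{y=\mathrm{hi}\}\ne\emptyset$. Raise $\mathrm{lo}$ until $\{y=\mathrm{lo}\}\neq\emptyset$. If $\mathrm{hi}-\mathrm{lo}\le1$, return $(\mathrm{lo},\mathrm{hi})$.
> 3. Run Visit$(\{y=\mathrm{hi}\})$ and subtract 1 from $y$ on $Z$. Run Visit$(\{y=\mathrm{lo}\})$ and add 1 to $y$ on $Z$. Go to Step 2.
>
> **Visit$(T)$.** Run Walk$(T)$. If $Z\subseteq T$, return. Otherwise set $T'=Z\setminus T$ and $Z\leftarrow Z\cap T$, run Walk$(T')$, set $Z\leftarrow Z\cap T'$, and restart.
>
> **Walk$(T)$.** Test $Z$. While $Z\cap T=\emptyset$:
> - Set $U_a=\sigma_a(Z)$ for $a=0,1$.
> - Until one of them meets $T$, replace both $U_a$ by $U_a\cup\sigma_0(U_a)\cup\sigma_1(U_a)$.
> - Take the least $a$ with $U_a\cap T\ne\emptyset$. If $C_a(Z)\neq\emptyset$, set $Z\leftarrow C_a(Z)$ and restart. Otherwise set $Z\leftarrow\sigma_a(Z)$.
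>
> To *restart* is to go to Step 1, keeping $Z$.

The property we need is that a long run forces a small cursor.

**Definition 1.** For an integer $B\ge2$, a set program is *$B$-bounded* if the following holds on every network and input, for all $t,L\ge1$. If the program executes at least $t$ instructions, and every nonempty set tested in the first $t$ has eccentricity at most $L$, then the cursor $Z_t$ after instruction $t$ satisfies

$$t\le BL^2\,n/|Z_t|. \tag{3}$$

Taking $L=n$ shows that such a program halts.

**Inner layer.** The network attempts to run the program in stages $k=1,2,\dots$. Stage $k$ has scale $L=2^k$ and is driven by a nonempty set $\Gamma_k$ of *pacemakers*, with $\Gamma_1=W$. Its synchronous steps are called *ticks*, and $2L$ ticks form a *cycle*. Appendix C shows how ticks are generated and counted with finite memory.

During a stage, vertices record two forests $\mathcal F_1$ and $\mathcal F_2$. A vertex's entry in a forest is blank, or a root flag, or a pointer to an in-neighbor called its parent. Ties are broken by link number. A *$j$-chain* is a sequence $v_1,\dots,v_j$ in one forest, where $v_1$ is a root and each vertex is the parent of the next.

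> **Algorithm 3. Stage $k$ for a $B$-bounded program**
>
> 1. *Wake-up, one cycle.* The pacemakers wake. At each tick, the vertices already awake wake their out-neighbors. A waking vertex loads the program's initial local state, its own copy of the initial control state, and blank forest entries.
> 2. *One cycle.* Run Test$(\Gamma_k)$.
> 3. *Simulation, $2BL^3-2$ cycles.* Each cycle executes one instruction. Local states are updated at its first tick, and Test$(Y)$ is run for the tested set. A vertex regards $Y$ as nonempty if it is reached.
> 4. *One cycle.* Run Test$(Z)$.
> 5. *Handover, eight ticks.* The last vertices of all $(k+1)$-chains form $\Gamma_{k+1}$. Vertices whose control has halted publish their outputs. All vertices fall asleep.
>
> A vertex whose control has halted never joins a tested set.
>
> **Test$(Y)$** is executed by all awake vertices that are not alarmed.
> - *Tick 1.* Blank the entry in $\mathcal F_1$. Members of $Y$ become reached and become roots of $\mathcal F_1$. The others become unreached.
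> - *Ticks $2,\dots,L$.* An unreached vertex with a reached in-neighbor becomes reached and takes that neighbor as its parent in $\mathcal F_1$.
> - *Tick $L+1$.* An unreached vertex with a reached in-neighbor becomes *alarmed* and becomes a root of $\mathcal F_2$.
> - *Ticks $L+2,\dots,2L$.* A vertex with an alarmed in-neighbor becomes alarmed and takes that neighbor as its parent in $\mathcal F_2$.
>
> An alarmed vertex stops simulating and keeps both forest entries until the handover.

After an alarm, the copies of the control may disagree. Transitions that cannot occur in a correct run are defined arbitrarily.

### 4.2 Convergence Analysis

Two lemmas lead to the main theorem.

**Lemma 1.** *Algorithm 2 returns $(\lfloor\bar c\rfloor,\lceil\bar c\rceil)$. Suppose a set program calls it at most $M$ times, executes $O(M)$ other instructions, and does not otherwise change $Z$. Then the program is $O(MK)$-bounded.*

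*Proof.* See Appendix A. ∎

**Lemma 2.** *Under Assumption 1, every $B$-bounded set program has a finite-state protocol that settles on its outputs in $O(B|\mathcal E|^5)$ rounds. Each vertex of $\mathcal H$ stores its local state, a control state and $O(\log B)$ further bits.*

*Proof.* See Appendices B and C. ∎

**Theorem 1.** *For every $K\ge1$ there is a finite-state protocol, using $O(\deg_i\log(K+1))$ bits at node $i$, with the following property. On every network satisfying Assumption 1 and for all inputs $c_i\in\{0,\dots,K\}$, it settles in $O(K|\mathcal E|^5)$ rounds, and every node outputs $\lfloor\bar c\rfloor$ and $\lceil\bar c\rceil$.*

*Proof.* Apply Lemma 1 with $M=1$, and then Lemma 2. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $2\sqrt\nu\,\Delta\le1$. There is a finite-state protocol, using $O((\nu+\deg_i)\log(1/\Delta))$ bits at node $i$, that settles in $O(\sqrt\nu\,\Delta^{-2}|\mathcal E|^5)$ rounds on outputs $\tilde x_i\in X_i$ with*

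$$|F(\tilde x)-F(x^*)|\le80\sqrt\nu\,\Delta,\qquad\|r(\tilde x)\|\le80\sqrt\nu\,\Delta. \tag{4}$$

*Proof.* See Appendix D. ∎

For one discrete resource, no error remains.

**Corollary 1.** *Let node $i$ have an integer capacity $u_i\le K$, a holding $b_i\in\{0,\dots,u_i\}$, and a cost whose increments $g_i(j)=f_i(j)-f_i(j-1)$ are nondecreasing and lie in $\{0,\dots,K\}$. Under Assumption 1, a protocol with the memory and time bounds of Theorem 1 outputs an exact minimizer of $\sum_if_i(y_i)$ subject to $\sum_iy_i=\sum_ib_i$ and $y_i\in\{0,\dots,u_i\}$.*

*Proof.* See Appendix E. ∎

**Remark 1.** A rational linear inequality in the frequencies of the input values compares an average of bounded integers with an integer. Theorem 1 therefore decides every Boolean combination of such inequalities, including exact majority with ties. This is the class that Hendrickx et al. (2011) proved computable on bidirectional networks.

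**Remark 2.** Nodes cannot also know that their outputs are final. A node that commits after $t$ rounds on a directed ring of zeros also commits on a much longer ring in which only it and its $t$ predecessors hold zero. Some knowledge of the outgoing links is needed too: deterministic anonymous nodes that broadcast without using their out-degrees cannot average, even with unlimited memory (Hendrickx and Tsitsiklis, 2015).

## 5. Conclusion

Quantized averaging and convex resource allocation can be carried out on all strongly connected digraphs, in polynomial time, by anonymous deterministic devices whose size does not depend on the size of the network. We do not claim that the exponent five is optimal or that the protocol is fast in practice. The construction uses a common start, a fixed graph and separately addressable links. It does not cover changing networks, or broadcast with known out-degrees.

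## Appendix A. Proof of Lemma 1

**Walks.** Every target passed to Walk is nonempty. After $j$ expansions, $U_a$ is the set of vertices within distance $j$ of $\sigma_a(Z)$. Hence the selected $a$ minimizes $\operatorname{dist}(\sigma_a(Z),T)$, and this minimum equals $\operatorname{dist}(Z,T)-1$.

Suppose the nonempty tested sets have eccentricity at most $L$. Walk begins by testing $Z$, so it makes at most $L$ moves, each with at most $L$ expansions. A Visit therefore takes $O(L^2)$ instructions.

**Restarts.** Call the execution from Step 1 until the next restart or return an *attempt*, and let $z$ be the value of $|Z|$ at its beginning. A move without collision preserves $|Z|$. So a Visit that returns leaves $|Z|=z$ and $Z\subseteq T$.

Every restart leaves a nonempty cursor of size at most $z/2$. For a collision, this follows from $|C_a(Z)|\le|Z|/2$. Otherwise the cursor was split into parts of sizes $z_1$ and $z-z_1$. The new cursor is the nonempty intersection of an image of the first part with the second, so its size is at most $\min(z_1,z-z_1)$. In particular, $|Z|$ never increases.

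**Correctness.** A completed Step 3 removes $z$ units and adds $z$ units. Step 1 reloads the inputs. Thus $\sum y_v=\sum c_v$ at every execution of Step 2.

Within an attempt, $\max y$ never increases and $\min y$ never decreases, so Step 2 finds their values. On return, either $\mathrm{lo}=\bar c=\mathrm{hi}$, or $\mathrm{hi}=\mathrm{lo}+1$ and both values occur. In both cases the answer is correct.

**Length.** Once a vertex has been decremented, it satisfies $y_v\ge\mathrm{hi}-1$ for the rest of the attempt, so it is never incremented afterwards. Each vertex is therefore decremented at most $K$ times, and Step 3 is completed at most $Kn/z$ times. Moving $\mathrm{hi}$ and $\mathrm{lo}$ costs $O(K)$ further instructions. An attempt thus takes $O(KL^2n/z)$ instructions.

Consider the attempts of one call that have begun by instruction $t$. Their sizes $z$ fall by a factor of at least two each time, and all are at least $|Z_t|$. Hence $\sum1/z\le2/|Z_t|$. Summing over the calls gives (3) with $B=O(MK)$. ∎

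## Appendix B. Proof of Lemma 2: Progress of the Stages

Here we assume that the awake vertices execute the ticks of Algorithm 3 as synchronous steps. Appendix C justifies this. Call a stage *good* if no alarm occurs and every copy of the control has halted by the end of Step 3.

After Step 1, the awake vertices are those within distance $2L$ of $\Gamma_k$. If $\operatorname{ecc}(\Gamma_k)\ge L$, some vertex is at distance exactly $L$ from $\Gamma_k$, and it raises an alarm in Step 2. So if Step 2 raises no alarm, all vertices are awake.

Likewise, as long as no alarm has occurred, a later Test$(Y)$ raises one exactly when $Y\neq\emptyset$ and $\operatorname{ecc}(Y)\ge L$. Otherwise every vertex learns correctly whether $Y$ is empty. The simulation is therefore exact until the first alarm.

**Claim B1.** *If stage $k$ is not good, then $\Gamma_{k+1}\ne\emptyset$.*

Suppose first that an alarm occurs. Consider the first cycle in which this happens, let $Y$ be its tested set, and let $R\neq\emptyset$ be the set of vertices at distance exactly $L$ from $Y$. These become the roots of $\mathcal F_2$. At that moment, $\mathcal F_1$ is a breadth-first forest of depth $L-1$.

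All vertices within distance $L-1$ of $R$ are awake. In Step 2 this holds because they are within distance $2L-1$ of $\Gamma_k$, and in later cycles everyone is awake. There are two cases.

- If $\operatorname{ecc}(R)\le L-1$, every vertex is alarmed by the end of this cycle. Then $\mathcal F_1$ is never overwritten.
- If $\operatorname{ecc}(R)\ge L$, the alarm builds a path with $L-1$ edges from a root in $\mathcal F_2$. Its vertices are alarmed, so this path is never overwritten.

In either case an $L$-chain survives until the handover. Since $L=2^k\ge k+1$, its initial segment is a $(k+1)$-chain.

Now suppose that no alarm occurs but the program has not halted. It has correctly executed $2BL^3-2\ge BL^3$ instructions, and all nonempty tested sets had eccentricity below $L$. By (3), $n/|Z|\ge L=2^k$. By (1), $\operatorname{ecc}(Z)\ge k$. Step 4 therefore leaves a $(k+1)$-chain in $\mathcal F_1$. This proves the claim.

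**Claim B2.** *In a good stage, all vertices are awake, they publish the correct outputs, and both forests end blank.*

The simulation is exact, which gives the first two assertions. The forest $\mathcal F_2$ is blank because there is no alarm. Halted vertices do not join the tested set in Step 4, so that step blanks $\mathcal F_1$.

**Claim B3.** *A stage with $L>n$ is good.*

All eccentricities are below $n$, so there is no alarm. Failure to halt would give $n/|Z|\ge L>n$, as in Claim B1.

Together, the claims show that stages continue until the first good one, that no stage follows it, and that its scale satisfies $L\le2n$.

## Appendix C. Proof of Lemma 2: Generating the Ticks

We first allow a constant number of one-bit channels on each edge of $\mathcal H$. Every edge, including those inside a node, has a delay of one round.

**Dividers.** A *pulse* is a signal lasting one round. A *source* of period $p$ started at time $s$ emits pulses at times $s+p,s+2p,\dots$. An *$h$-divider* counts its input pulses modulo $h$ and passes on every $h$th one a round later. If the source feeds a line of $k$ such dividers, all initially at zero, the last one emits at the times

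$$s+k+jph^k,\qquad j=1,2,\dots. \tag{5}$$

Each vertex has two *banks*, and stage $k$ is driven by the bank with the parity of $k$. A bank has one *cell* for each forest. A cell holds a forest entry and three dividers, with ratios $2$, $4$ and $32$. In a root cell, the dividers are fed by sources of periods $8$, $8$ and $32B$, respectively. Any other cell listens only to its parent's cell in the same bank and forest. Blank cells emit nothing. Banks keep working while their vertex sleeps.

We prove the following statement by induction on the stages that take place.

**Invariant.** *There is a time $t_k$ such that each vertex of $\Gamma_k$ knows that it is a pacemaker and knows one of its cells that ends a $k$-chain in the bank of stage $k$. The root of that chain starts its sources at a time in $[t_k-k,\ t_k-k+2L]$, with all dividers of the chain at zero. All vertices are asleep at time $t_k+2L$.*

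For $k=1$, every vertex starts at time zero as a root and a pacemaker, and $t_1=1$. Assume the invariant for $k$, and put $\tau=8L$.

**Pacemakers.** By (5), each pacemaker receives three pulse trains, with periods $\tau$, $L\tau$ and $4BL^4\tau$. They have a common origin $t_k+\delta$, where $0\le\delta\le2L$ may depend on the pacemaker.

The first train supplies the ticks. The second marks the end of each half-cycle. The first pulse of the third comes after $2BL^3$ cycles, which is the end of Step 3. With $O(1)$ bits, the pacemaker can therefore label each tick with its role in Algorithm 3, the parity of its index, and the parity of $k$.

**Other vertices.** During Step 1, a sleeping vertex that is not a pacemaker wakes on the first tick it receives, and adopts the sender as its *clock parent*. It performs every later tick of that parent one round after the parent does, and relays it with its label. It does not relay the tick that woke it. Pacemakers follow only their own trains.

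A vertex woken at tick $j$ is thus at most $j\le2L$ clock links from a pacemaker. Hence every awake vertex performs tick $j$ in the window

$$[\,t_k+j\tau,\ t_k+j\tau+4L\,]. \tag{6}$$

Consecutive windows are $4L$ rounds apart. An awake vertex continuously displays two copies of its exposed bits and its reached and alarmed flags: one from after its latest odd tick, and one from after its latest even tick. A sleeping vertex displays zeros. At tick $j$, a vertex can therefore read the values that its in-neighbors had after tick $j-1$. This realizes the synchronous steps assumed in Appendix B.

On waking, a vertex also silently blanks the bank with the parity of $k+1$. That bank does not drive the current stage.

**Selecting the next pacemakers.** At handover tick 1, each awake vertex copies its forest entries into the bank of stage $k+1$, with all dividers at zero. All parents in these entries are awake, so no signal left over from an earlier stage can enter the new cells.

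At handover tick 2, each root starts a separate trial source of period 8. Its pulses follow the parent pointers through a separate 2-divider in each cell. By (5), the last cell of a $j$-chain emits trial pulses with period $8\cdot2^j$. A cell that ends no chain emits none.

A cell *qualifies* if it emits two trial pulses before handover tick 7, and exactly two ticks of its vertex lie in the half-open interval between the first two pulses. Up to that tick, the ticks of a vertex are exactly $\tau$ apart. There are three cases.

- For $j\le k$, the period is at most $\tau$, so the interval holds at most one tick.
- For $j\ge k+2$, the period is at least $4\tau$, so a completed interval holds at least four ticks.
- For $j=k+1$, the period is $2\tau$, so the interval holds exactly two ticks. The second pulse comes $4\tau+k+1$ rounds after the root's handover tick 2. This is before the window of handover tick 7, since $4L+k+1<\tau$.

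Thus precisely the vertices of $\Gamma_{k+1}$ have a qualifying cell. Each of them selects one.

**Ending the stage.** At the last tick, a vertex relays the tick, publishes its output if its control has halted, and starts the three sources of each of its new root cells. It keeps its data, its output, its new bank and its pacemaker selection. It erases everything else and sleeps.

Erasing the old bank could cut the chain of a pacemaker that is still waiting for the last tick. To handle this, each cell erased at this point emits an *off* pulse. A cell that receives *off* from its parent erases itself and passes *off* on, with the same delay as a divider. A waiting pacemaker treats *off* from its selected cell as the last tick.

The first erasure on a chain of stage $k$ is caused by a last tick delivered on schedule. It therefore occurs no earlier than the start of the last window (6), and earlier ticks are unaffected. If a cell is erased before passing on the pulse for the last tick, its *off* pulse leaves no later than that pulse would have. So every awake vertex still performs the last tick within its window.

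The stage has $T_k=4BL^4+2L+8$ ticks. Put $t_{k+1}=t_k+T_k\tau+k+1$. The new roots start during the last window, whose length is $4L=2\cdot2^{k+1}$, and all vertices are asleep at its end. This proves the invariant for $k+1$.

**Settling time and memory.** In the good stage every vertex is awake. By Claim B2, all outputs are correct and all new banks are blank. All old banks are erased, including any left running from earlier stages. Every channel is therefore idle afterwards.

Stage $k$ lasts $O(B2^{5k})$ rounds, and the last stage has $2^k\le2n\le4|\mathcal E|$. The total is $O(B|\mathcal E|^5)$. The sources of period $32B$ need $O(\log B)$ bits, and every other added register has constant size. Finally, sending the channels one after another gives one-bit messages at the cost of a constant factor in time. ∎

## Appendix D. Proof of Theorem 2

We follow the usual ergodic analysis of ADMM (He and Yuan, 2012), keeping track of the rounding errors. Let $\langle u,w\rangle=\frac1N\sum_iu_i^\top w_i$ and $\mathcal Au=\frac1N\sum_iA_iu_i$. Since $\|A_i\|\le1$, the form

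$$S(u,w)=\langle u,w\rangle-(\mathcal Au)^\top\mathcal Aw$$

is positive semidefinite.

Put $u^{[k]}=x^{[k]}-x^*$, $r^{[k]}=r(x^{[k]})=\mathcal Au^{[k]}$ and $e^{[k]}=d^{[k]}-r^{[k]}$. Then $\|u_i^{[k]}\|\le2$ and $\|r^{[k]}\|\le2$. The rounding errors satisfy $\|e^{[k]}\|\le\eta$ and $\|\hat x_i^{[k]}-x_i^{[k]}\|\le\eta$.

Apply the optimality condition of Step 1 at $x_i^*$ and average over $i$. This gives

$$F(x^{[k+1]})-F(x^*)+(\lambda^{[k]}+d^{[k]})^\top r^{[k+1]}\le\langle u^{[k]}-u^{[k+1]},u^{[k+1]}\rangle+2\eta .$$

For any $\lambda$, Step 3 gives

$$\lambda-\lambda^{[k]}-d^{[k]}=(\lambda-\lambda^{[k+1]})+(r^{[k+1]}-r^{[k]})+(e^{[k+1]}-e^{[k]}).$$

Multiply this identity by $r^{[k+1]}=\lambda^{[k+1]}-\lambda^{[k]}-e^{[k+1]}$ and add it to the preceding inequality. With $G(x,\lambda)=F(x)-F(x^*)+\lambda^\top r(x)$, we obtain

$$
\begin{aligned}
G(x^{[k+1]},\lambda)\le{}& S(u^{[k]}-u^{[k+1]},u^{[k+1]})+(\lambda-\lambda^{[k+1]})^\top(\lambda^{[k+1]}-\lambda^{[k]})\\
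&+\eta\big(6+\|\lambda^{[k+1]}-\lambda\|\big).
\end{aligned}
$$

Let $V_k(\lambda)=\frac12S(u^{[k]},u^{[k]})+\frac12\|\lambda^{[k]}-\lambda\|^2$. Completing the squares yields

$$G(x^{[k+1]},\lambda)\le V_k(\lambda)-V_{k+1}(\lambda)+\eta\big(6+\|\lambda^{[k+1]}-\lambda\|\big). \tag{7}$$

First take $\lambda=\lambda^*$, so that $G\ge0$ and $V_0\le5/2$. Let $\Lambda=\max_{k\le J}\|\lambda^{[k]}-\lambda^*\|$. Summing (7) up to the maximizing index and using $J\eta\le1$ gives $\frac12\Lambda^2\le\frac52+6+\Lambda$. Hence $\Lambda<6$.

Next take any $\|\lambda\|\le2$. Then $V_0\le4$ and $\|\lambda^{[k+1]}-\lambda\|\le9$. For $\bar x=\frac1J\sum_{k=1}^Jx^{[k]}$, convexity and (7) give $G(\bar x,\lambda)\le4/J+15\eta\le19/J$. Maximizing over $\lambda$,

$$F(\bar x)-F(x^*)+2\|r(\bar x)\|\le19/J .$$

The saddle point also gives $F(\bar x)-F(x^*)\ge-\|r(\bar x)\|$. Thus both $\|r(\bar x)\|$ and $|F(\bar x)-F(x^*)|$ are at most $19/J$.

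Projection is nonexpansive, so $\|\tilde x_i-\bar x_i\|\le\eta\le1/J$. Both errors at $\tilde x$ are therefore at most $20/J\le40\eta$, which is (4).

A primary vertex stores $\hat x_i$, its running sum, its quantized residual, $d$, $\lambda$ and a few counters. Since $\Lambda<6$, these take $O(\nu\log(1/\Delta))$ bits. Lemma 1 with $M=m(J+1)$ and $K=4/\Delta$ gives $B=O(\sqrt\nu\,\Delta^{-2})$. Lemma 2 completes the proof. ∎

## Appendix E. Proof of Corollary 1

Put $g_i(0)=-1$ and $g_i(u_i+1)=K+1$. Run Algorithm 2 from $y_i=b_i$, now with

$$\mathrm{hi}=\max_ig_i(y_i),\qquad\mathrm{lo}=\min_ig_i(y_i+1).$$

While $\mathrm{hi}>\mathrm{lo}$, Step 3 takes units from vertices attaining the maximum and gives them to vertices attaining the minimum. These two sets are disjoint by convexity, and the transfers respect the capacities.

Within an attempt, $\mathrm{hi}$ never increases and $\mathrm{lo}$ never decreases. A decremented vertex satisfies $g_i(y_i+1)\ge\mathrm{hi}$ from then on, so it is never incremented afterwards. The argument of Appendix A therefore shows that $\sum_iy_i$ is preserved and that the program is $O(K)$-bounded.

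On return, $g_i(y_i)\le\mathrm{hi}\le g_i(y_i+1)$ for all $i$. Hence $y_i$ minimizes $f_i(y)-\mathrm{hi}\cdot y$ on $\{0,\dots,u_i\}$. Summing over $i$ proves optimality, and Lemma 2 gives the protocol. ∎
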